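# A Sharp Data-Free Convergence Rate for Gibbs Sampling in Unidentified Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In reduced rank regression a $p\times q$ coefficient matrix of rank $k<\min(p,q)$ is written $B=UV^T$, and only the product is estimable. We place flat priors on the factors, so that the posterior is improper, and a Jeffreys or inverse Wishart prior on the unknown error covariance. We study the Gibbs sampler which redraws each factor in turn, jointly with the covariance. Let $N$, an integer at least $\max(p,q)+k$, be the sample size plus the prior degrees of freedom. For every nondegenerate data set and every starting value of rank $k$, the estimable parameters are within total variation distance $10k\rho^{t-1}$ of their limiting distribution after $t$ sweeps, where
$$\rho=\frac{N-p-k}{N-p-k+2}\cdot\frac{N-q-k}{N-q-k+2}\le e^{-4/N}.$$
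This is the exact worst-case rate. If $p=q$, the limit is the proper embedded posterior, and every square integrable estimable function has effective sample size at least $2/N$ per sweep. If $p\ne q$, the limit depends on the order of updating, but a simple modification restores both conclusions. For $p=q$ we also bound the autocorrelations when the covariance is updated separately, and we show that the customary identifying constraint can make the sampler exponentially slow in $N$.

**Key words:** Cointegration; estimable function; improper posterior; products of random matrices; uniform ergodicity.

## 1 Introduction

An overparametrized model can be fitted by simulation in two ways. One may impose constraints which identify the parameters, or one may let the unidentified parameters wander and monitor only estimable functions. Gelfand and Sahu (1999) observed that estimable functions can have a proper *embedded* posterior even when the full posterior is improper. Gelfand, Carlin and Trevisani (2000) showed that, in a class of normal multilevel models, Gibbs output for these functions approaches exact sampling as the priors become flat. Their theorems require a linear model with known variances. They singled out unknown variances as the case of practical interest and examined it by simulation.

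Their design matrices are products $X_0\Delta$, with a known matrix $\Delta$ linking one level to the next. When the linking matrix is itself unknown, we obtain reduced rank regression, with mean $XUV^T$. This model includes multiplicative models for group means and the error correction model for cointegration. Bayesian treatments with an identifying constraint on one factor go back to Geweke (1996) and Bauwens and Lubrano (1996). Strachan and Inder (2004) and Villani (2005) place a uniform prior on its column space. Koop, León-González and Strachan (2010) found numerically that a sampler which does not hold one normalization fixed is very efficient. Their finding is in the spirit of parameter expansion (Liu and Wu, 1999; Meng and van Dyk, 1999).

A general guarantee is not easy to anticipate. The posterior is not log-concave, and for $p=q$ the marginal density of the column space typically has $\binom pk$ critical points. Earlier sampling guarantees for related distributions take the noise scale as known. Moitra and Risteski (2020) treat symmetric factorization with small noise, Ge et al. (2020) treat rank one, and Leake, McSwiggen and Vishnoi (2021) treat a complex analogue of arbitrary rank. None of these analyzes a Gibbs sampler, and we know of no earlier explicit convergence bound when the error covariance is unknown.

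This paper addresses two questions. The first is how long the divergent sampler must run before its estimable part forgets the starting value. We determine the exact worst-case rate when the error covariance is redrawn jointly with each factor. It follows that $1+(N/4)\log(10k/\varepsilon)$ sweeps give accuracy $\varepsilon$, where $N$ is essentially the sample size. We need no separation of eigenvalues, no bound on the signal, and no assumption that the model is true.

The second question is whether the output can be trusted. When $B$ is square, the sampler targets the embedded posterior, with a data-free bound on all autocorrelations. Otherwise it converges just as quickly, but to a limit which changes with the order of updating. We show how to repair this.

The argument rests on writing the sampler as a product of independent random matrices acting on subspaces. We follow a whole circle of subspaces at once. Such circles were used to study Lyapunov exponents by Lessa (2021), and to bound gaps between singular values by Bednarski, DeWitt and Quas (2025). On each circle we use the projectively invariant energy of Douglas (1931). Dinh, Kaufmann and Wu (2021) used the corresponding energy on the sphere to obtain a spectral gap for $2\times2$ complex products. The main new step here is Lemma 2. It shows that the motion along the circle consists of projective maps, which carry all dependence on the data, and independent rotations, whose law is explicit.

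Section 2 illustrates the mechanism in the smallest case. Section 3 contains the convergence and autocorrelation theorems. Section 4 shows what can be lost by identifying the model.

## 2 An Elementary Example

Take $p=q=2$ and $k=1$. As shown in Section 3, standardizing and integrating out the error covariance leaves
$$f(u,v\mid Y)\propto\left|I+(uv^T-D)(uv^T-D)^T\right|^{-N/2},\tag{1}$$
where $D$ is the standardized least squares estimate. This is improper, since $(cu,v/c)$ fits as well as $(u,v)$. The directions of $u$ and $v$, regarded as angles modulo $\pi$, are estimable.

Suppose $D=\tau I$ and let $\tau\to\infty$. For a unit vector $v$, the full conditional of $u/\tau$ tends to the law of $v+v_\perp\tan\xi$, where $\xi$ has density proportional to $|\cos\xi|^{N-3}$. Each update therefore turns the direction through an independent angle. Since $E\cos2\xi=(N-3)/(N-1)$, memory is lost after order $N$ updates.

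If instead $D=\tau\,\mathrm{diag}(d,1)$, each rotation is followed by the map $\tan\theta\mapsto d^{-1}\tan\theta$. This map can stretch some arcs enormously. However, it leaves unchanged the quantity
$$\iint\frac{\{h(\theta)-h(\phi)\}^2}{\sin^2(\theta-\phi)}\,d\theta\,d\phi$$
for any function $h$ of the direction. Averaging over the rotation multiplies this quantity by at most $\{(N-3)/(N-1)\}^2$. Thus no value of $d$ can worsen the rate. The next section shows that the same mechanism operates for every data set, rank and dimension.

## 3 Technical Results

Consider the model
$$Y=XB+\epsilon,\qquad B=UV^T,\tag{2}$$
where $Y$ is $n\times q$, $X$ is $n\times p$, $U$ is $p\times k$, $V$ is $q\times k$, and $1\le k<\min(p,q)$. The rows of $\epsilon$ are independent $N(0,\Sigma)$. The prior is
$$f(U,V,\Sigma)\propto|\Sigma|^{-(\delta+q+1)/2}\exp\{-\tfrac12\mathrm{tr}(\Sigma^{-1}S_0)\},\tag{3}$$
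with $\delta$ an integer and $S_0$ nonnegative definite. Let $\hat B=(X^TX)^{-1}X^TY$, and put
$$S=S_0+(Y-X\hat B)^T(Y-X\hat B),\qquad N=n+\delta,\qquad a=N-p-k,\qquad b=N-q-k.$$
**Throughout we assume that $X^TX$ and $S$ are nonsingular and that $a,b\ge0$.** Under the Jeffreys prior, $\delta=0$ and $S_0=0$, this holds whenever $(X\ \ Y)$ has full column rank.

Replace $U$, $V$ and $\Sigma$ by $(X^TX)^{1/2}U$, $S^{-1/2}V$ and $S^{-1/2}\Sigma S^{-1/2}$. This does not affect the Gibbs sampler. With $D=(X^TX)^{1/2}\hat BS^{-1/2}$ and $\Omega=\Sigma^{-1}$, the posterior becomes
$$f(U,V,\Omega\mid Y)\propto|\Omega|^{(N-q-1)/2}\exp\left[-\tfrac12\mathrm{tr}\,\Omega\{I+(B-D)^T(B-D)\}\right].\tag{4}$$
Every $p\times q$ matrix $D$ can occur. Integrating out $\Omega$ leaves
$$\ell(B)=|I_q+(B-D)^T(B-D)|^{-N/2}=|I_p+(B-D)(B-D)^T|^{-N/2}.\tag{5}$$

Sweep $t$ of the sampler draws $(U,\Sigma)$ given $V^{(t-1)}$, and then $(V,\Sigma)$ given $U^{(t)}$. The first draw of $\Sigma$ is never used, so the factors follow the two-block Gibbs sampler for (5). We write $(B^{(t)},\Sigma^{(t)})$ for the values at the end of the sweep.

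Let $\mathcal U$ and $\mathcal V$ be the column spaces of $U$ and $V$. They are the column and row spaces of $B$, and hence estimable. Let $W_d(\nu)$ denote the law of $\sum_{i=1}^\nu g_ig_i^T$, with the $g_i$ independent $N(0,I_d)$.

If $V^TV=I$ and $\Gamma=I+D(I-VV^T)D^T$, then
$$\ell(UV^T)=|\Gamma|^{-N/2}\,|I_k+(U-DV)^T\Gamma^{-1}(U-DV)|^{-N/2}.$$
This is a matrix $t$ kernel in $U$. Hence, given $V$,
$$U=DV+\Gamma^{1/2}ZW^{-1/2},\tag{6}$$
where $Z$ is a standard normal $p\times k$ matrix and, independently, $W\sim W_k(N-p)$.

Replacing $V$ by $VC$, with $C$ nonsingular, replaces $U$ by $UC^{-T}$. So the law of the updated $B$ depends on $V$ only through $\mathcal V$. The same statements hold with the factors interchanged. In particular, writing $P_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$,
$$\int\ell(UV^T)\,dV\propto|U^TU|^{-q/2}\,|I_p+(I-P_{\mathcal U})DD^T|^{-(N-k)/2}.\tag{7}$$
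The right side is positive and homogeneous in $U$, so (4) is improper. The chain on $(U,V)$ is therefore not positive recurrent (Hobert and Casella, 1996).

### 3.1 A convergence result for estimable parameters

The sequence $\mathcal V^{(0)},\mathcal U^{(1)},\mathcal V^{(1)},\ldots$ is a Markov chain. We call each of its transitions a *half sweep*. We first show that a half sweep is a random linear map.

**Lemma 1.** *Let $G\sim W_{q+p}(N-p)$ and*
$$A=(D\ \ I_p)\,G\begin{pmatrix}I_q\\0\end{pmatrix}.\tag{8}$$
*For every $\mathcal V$, the conditional law of $\mathcal U$ is the law of $A\mathcal V$.*

*Proof.* Write $g_i=(x_i,z_i)$ with $x_i\in\mathbb R^q$ and $z_i\in\mathbb R^p$. Then $A=\sum_iw_ix_i^T$, where $w_i=Dx_i+z_i$. If $V^TV=I$, we have $w_i=DV(V^Tx_i)+e_i$, where $e_i\sim N(0,\Gamma)$ is independent of $V^Tx_i$. The least squares coefficient of $w_i$ on $V^Tx_i$ therefore has the law (6). This coefficient is $AV(\sum_iV^Tx_ix_i^TV)^{-1}$, and its column space is $A\mathcal V$. ∎

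If $a=0$, then $A$ has rank $k$. In that case $A\mathcal V$ is almost surely the column space of $A$, and a single half sweep erases the starting value. For $a\ge1$ we need some geometry.

Angles are taken modulo $\pi$, and $v_\theta=(\cos\theta,\sin\theta)^T$. A nonsingular $2\times2$ matrix $C$ induces a *projective map* $g$, where $g(\theta)$ is the angle of $Cv_\theta$. Linearly independent vectors $f_1,\ldots,f_{k+1}$ define a *pencil*, namely the family of subspaces
$$F(\theta)=\mathrm{span}(f_1,\ldots,f_{k-1},\ f_k\cos\theta+f_{k+1}\sin\theta).$$

**Lemma 2.** *Let $a\ge1$ and let $F$ be a pencil in $\mathbb R^q$. There are a projective map $g$, determined by $F$, and a random pencil $F'$ in $\mathbb R^p$ such that, for every $\theta$,*
$$AF(\theta)\ \overset{d}{=}\ F'(g(\theta)+\xi).$$
*Here $\xi$ is independent of $F'$ and has density proportional to $|\cos\xi|^a$.*

*Proof.* Gram–Schmidt orthogonalization gives $F(\theta)=\bar F(g(\theta))$, where $g$ is projective and $\bar F$ is defined by orthonormal vectors. It suffices to treat $\bar F$. The law of $G$ is orthogonally invariant, so after a rotation of $\mathbb R^q$ we may take these vectors to be the first $k+1$ coordinate vectors.

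Partition $G$ after its first $k-1$ rows and columns, and write
$$G=L\begin{pmatrix}G_{11}&0\\0&H\end{pmatrix}L^T,\qquad L=\begin{pmatrix}I&0\\M&I\end{pmatrix},\qquad M=G_{21}G_{11}^{-1}.\tag{9}$$
For $k=1$, take $L=I$ and $H=G$. By normal regression theory, $M$ has a density and the residual matrix $H\sim W_{q+p-k+1}(a+1)$ is independent of $M$. The matrix $L^T$ preserves every subspace containing the first $k-1$ coordinate vectors. Padding vectors with zeros where necessary, we obtain
$$G\bar F(\theta)=L\{\mathbb R^{k-1}\oplus\mathrm{span}(Hv_\theta)\}.\tag{10}$$

For a unit vector $v$, the vector $Hv$ has the law of $c(cv+z)$, where $c^2\sim\chi^2_{a+1}$ and, independently, $z\sim N(0,I-vv^T)$. Thus its span has the law of $\mathrm{span}(y)$, where $y$ has density proportional to $|v^Ty|^ae^{-\|y\|^2/2}$.

Take $v=v_\theta$ and write $y=(R\cos\phi,R\sin\phi,y')$. In these coordinates the density is proportional to
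$$|\cos(\phi-\theta)|^a\cdot R^{a+1}e^{-R^2/2}\cdot e^{-\|y'\|^2/2}.$$
So $\phi=\theta+\xi$, $R^2\sim\chi^2_{a+2}$ and $y'\sim N(0,I)$, all independent. Their joint law is unchanged if we set $y'=z_1\cos\phi+z_2\sin\phi$, where $z_1,z_2$ are new independent standard normal vectors. Then
$$y=(R,0,z_1)\cos(\theta+\xi)+(0,R,z_2)\sin(\theta+\xi).$$

Substituting in (10) shows that $G\bar F(\theta)\overset d=F''(\theta+\xi)$. Here $F''$ is a pencil in $\mathbb R^{q+p}$ built from $(M,R,z_1,z_2)$ alone, so it is independent of $\xi$ and does not involve $\theta$.

Finally, apply $(D\ \ I_p)$ to the $k+1$ vectors defining $F''$. Their last $p$ coordinates have a joint density given their other coordinates, and $p\ge k+1$. The images are therefore almost surely linearly independent, and they define $F'$. ∎

The pencil $F'$ is not the image of $F$ under $A$. It reproduces only the law of $AF(\theta)$ for each separate $\theta$, and this freedom is what makes $\xi$ independent of it.

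It remains to study a chain on the circle.

**Lemma 3.** *Let $g_1,\ldots,g_m$ be fixed projective maps and let $\theta_s=g_s(\theta_{s-1})+\xi_s$. Suppose the $\xi_s$ are independent, with densities proportional to $|\cos\xi|^{a_s}$, where $a_s\ge1$. For any two values of $\theta_0$, the total variation distance between the two laws of $\theta_m$ is at most*
$$10\prod_{s=1}^m\frac{a_s}{a_s+2}.$$

*Proof.* For a bounded real function $h$, let $\hat h_j=\pi^{-1}\int_0^\pi h(\theta)e^{-2\mathrm ij\theta}d\theta$ and
$$\mathcal E(h)=\sum_{j\ne0}|j||\hat h_j|^2=\frac1{4\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{\{h(\theta)-h(\phi)\}^2}{\sin^2(\theta-\phi)}\,d\theta\,d\phi .$$
The equality follows from Parseval's identity and $\int_0^\pi\sin^2(ju)/\sin^2u\,du=\pi|j|$. If $g$ is induced by $C$, then $|g'(\theta)|=|\det C|/\|Cv_\theta\|^2$ and
$$\sin^2\{g(\theta)-g(\phi)\}=|g'(\theta)g'(\phi)|\sin^2(\theta-\phi).$$
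Hence $\mathcal E(h\circ g)=\mathcal E(h)$.

For a difference $\mu$ of two probability measures, let $\hat\mu_j=\int e^{2\mathrm ij\theta}d\mu$, so that $|\hat\mu_j|\le2$. The dual energy
$$\mathcal E^*(\mu)=\sum_{j\ne0}\frac{|\hat\mu_j|^2}{|j|}=\sup\left\{\Big(\int h\,d\mu\Big)^2:\ h\text{ smooth},\ \mathcal E(h)\le1\right\}$$
is then also unchanged by projective maps.

A rotation with exponent $a$ multiplies the $j$th Fourier coefficient by $c_j=E\cos2j\xi$. Integrating the derivative of $\cos^{a+1}\xi\,\sin\{(2j-1)\xi\}$ over $(-\pi/2,\pi/2)$ gives $(a+2j)c_j=(a+2-2j)c_{j-1}$. So $(a+2j)|c_j|$ is nonincreasing for $j\ge0$, and
$$c_1=\frac a{a+2},\qquad|c_j|\le\frac a{a+2|j|},\qquad c_j^2\le\frac1{1+4|j|/a}.\tag{11}$$

Let $\mu_s$ be the difference between the two laws of $\theta_s$. We divide the steps into an initial, a middle and a final block.

*Initial block.* Put $T_s=\sum_{r\le s}1/a_r$, and read $T_0\mathcal E^*(\mu_0)$ as zero. Note that
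$$\frac{T_s}{1+4|j|/a_s}-T_{s-1}=\frac{1-4|j|T_{s-1}}{a_s+4|j|}.$$
By invariance, $\mathcal E^*(\mu_{s-1})$ may be computed after applying $g_s$. Then (11) gives
$$T_s\mathcal E^*(\mu_s)-T_{s-1}\mathcal E^*(\mu_{s-1})\le\sum_{j\ne0}\frac4{|j|}\cdot\frac{(1-4|j|T_{s-1})_+}{a_s+4|j|}.$$
Fix $j$ and sum the last fraction over $s$. If its last nonzero term has index $r$, that term is at most $1/(4|j|)-T_{r-1}$, and the earlier terms total at most $T_{r-1}$. The sum is thus at most $1/(4|j|)$. Therefore
$$\mathcal E^*(\mu_s)\le\frac1{T_s}\sum_{j\ne0}\frac1{j^2}=\frac{\pi^2}{3T_s}.\tag{12}$$

*Middle block.* By invariance and (11),
$$\mathcal E^*(\mu_s)\le\{a_s/(a_s+2)\}^2\,\mathcal E^*(\mu_{s-1}).\tag{13}$$

*Final block.* Let $0\le h\le1$ and $h_1(\theta)=Eh(g_s(\theta)+\xi_s)$. The weights $4|\hat h_j|^2$, $j\ne0$, total at most one. The function $\psi(x)=x/(1+4x/a_s)$ is concave, with $\psi(0)=0$ and $\psi(\infty)=a_s/4$. By (11) and Jensen's inequality, $4\mathcal E(h_1)\le\psi(4\mathcal E(h))$, that is,
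$$1/\mathcal E(h_1)\ge1/\mathcal E(h)+16/a_s.$$
Since $0\le h_1\le1$, this can be iterated. Let $T''$ be the sum of $1/a_s$ over the final block. The conditional expectation of $h(\theta_m)$, as a function of the angle entering that block, then has energy at most $1/(16T'')$.

Let $T'$ be the corresponding sum over the initial block. The measure $\mu_s$ has a bounded density for $s\ge1$. So Parseval's identity and the Cauchy–Schwarz inequality, with (12) and (13), give
$$\left|\int h\,d\mu_m\right|\le\frac{\pi}{\sqrt{48T'T''}}\cdot\frac{\Lambda'\Lambda''}{\Lambda}.\tag{14}$$
Here $\Lambda'$, $\Lambda''$ and $\Lambda$ are the products of $1+2/a_s$ over the initial block, the final block and all steps.

If $\Lambda\le10$, the lemma is trivial. Otherwise choose the shortest initial and final blocks with $\Lambda',\Lambda''\ge1.2$. Each factor is at most 3, so $\Lambda',\Lambda''\le3.6$. The blocks are disjoint because $10/3.6>1.2$. Now $T'\ge\frac12\log\Lambda'$, and $x^2/\log x\le10.2$ on $[1.2,3.6]$. Hence $\Lambda'^2/T'\le20.4$, and likewise for the final block. The right side of (14) is then at most $20.4\pi/(\sqrt{48}\,\Lambda)<10/\Lambda$. ∎

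The treatment of the two outer blocks is an argument of the type introduced by Nash (1958).

We now assemble the lemmas. Lemmas 1 and 2 also apply to the update of $V$, with $D^T$ and $b$ in place of $D$ and $a$. Let $a_1,a_2,\ldots$ be the sequence $a,b,a,b,\ldots$, and consider $m$ half sweeps whose exponents are all positive.

Starting from a pencil $F_0$, use Lemma 2 repeatedly to generate pencils $F_1,F_2,\ldots$ and maps $g_1,g_2,\ldots$. Independently, generate the rotations $\xi_s$, and put $\theta_s=g_s(\theta_{s-1})+\xi_s$. Then $F_s(\theta_s)$ is a realization of the subspace chain started at $F_0(\theta_0)$. The pencils and maps do not involve $\theta_0$. We may therefore condition on them and apply Lemma 3 to any two starting subspaces in $F_0$.

Two $k$-dimensional subspaces which meet in dimension $k-1$ lie in a common pencil. By exchanging basis vectors one at a time, any two $k$-dimensional subspaces can be joined by at most $k$ such moves. Hence the laws $Q_m$ and $Q_m'$ of the subspace after $m$ half sweeps, from any two starting values, satisfy
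$$\|Q_m-Q_m'\|_{TV}\le10k\prod_{s=1}^m\frac{a_s}{a_s+2}.\tag{15}$$
By the observation after Lemma 1, this also holds when some $a_s=0$.

Consequently some power of the transition kernel of $\mathcal V^{(t)}$ is a strict contraction in total variation. The chain has a unique stationary law, and (15) remains true when one starting value is drawn from it. The law of $(B^{(t)},\Sigma^{(t)})$ is obtained from that of $\mathcal V^{(t-1)}$ by a fixed kernel, so it inherits the bound with $m=2t-2$.

Next we show that the rate is attained. Let $a,b\ge1$, and let $D$ be zero except for leading diagonal entries $\tau^2,\ldots,\tau^2,\tau,\tau$, with $\tau^2$ occurring $k-1$ times. Let $\bar F$ denote the coordinate pencil in either $\mathbb R^p$ or $\mathbb R^q$. Write (8) as $A=\Delta_\tau A_\tau$, where
$$\Delta_\tau=\mathrm{diag}(\tau^2,\ldots,\tau^2,\tau,\tau,1,\ldots,1).$$
As $\tau\to\infty$ with $G$ fixed, $A_\tau$ converges to a matrix whose leading $(k+1)\times(k+1)$ block is that of $G$.

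Suppose $\mathcal V_\tau\to\bar F(\theta)$. By (10), $A_\tau\mathcal V_\tau$ almost surely has, for large $\tau$, a basis
$$\begin{pmatrix}I_{k-1}&0\\ *&y_\tau\\ *&*\end{pmatrix}$$
with bounded entries, where $y_\tau\in\mathbb R^2$ tends to the first two coordinates of $Hv_\theta$. By the proof of Lemma 2, this limit has angle $\theta+\xi$. Multiplying by $\Delta_\tau$ and rescaling the columns gives
$$A\mathcal V_\tau\to\bar F(\theta+\xi).\tag{16}$$

By induction, the chain started at $\bar F(\theta_0)$ tends to a random walk on the pencil, with independent increments $\xi_s$. Let $h(\mathcal V)\in[0,1]$ be the $k$th diagonal entry of $P_{\mathcal V}$, so that $h(\bar F(\theta))=(1+\cos2\theta)/2$. By (11), the values of $Eh(\mathcal V^{(t)})$ for $\theta_0=0$ and $\theta_0=\pi/2$ differ in the limit by $[ab/\{(a+2)(b+2)\}]^t$. One of the two laws must be at least half this far from stationarity. Since $\mathcal V^{(t)}$ is a function of $B^{(t)}$, we have proved our main result.

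**Theorem 1.** *For the model (2) and prior (3), under the standing assumptions, let*
$$\rho=\frac a{a+2}\cdot\frac b{b+2}.$$
*For each data set, $(B^{(t)},\Sigma^{(t)})$ has a limiting distribution which is the same for all $V^{(0)}$ of rank $k$. If $d_t$ is the total variation distance from this limit after $t\ge2$ sweeps, then*
$$\tfrac12\rho^{\,t}\ \le\ \sup_{D,\,V^{(0)}}d_t\ \le\ 10k\,\rho^{\,t-1}.$$

Since $\log(1+2/a)\ge2/(a+1)$, we have $\rho\le e^{-4/N}$. A burn-in of $1+(N/4)\log(10k/\varepsilon)$ sweeps therefore gives $d_t\le\varepsilon$, and it can be chosen before seeing the data.

**Remark 1.** The lower bound comes from data whose $k$th and $(k+1)$th singular values are large and tied, so that the fitted rank is too small. The theorem says that no other feature of the data produces a worse rate. Particular data sets may converge much faster.

**Remark 2.** Further regressors with unrestricted coefficients and flat priors can be integrated out. This replaces $X$ and $Y$ by residuals and reduces $N$. A conjugate prior factor $\exp\{-\frac12\mathrm{tr}\,\Sigma^{-1}(B-B_0)^TP_0(B-B_0)\}$ can be absorbed as artificial observations. Both changes preserve the form (4). Because the theorem holds for each fixed data set, the regressors may also be lagged responses, as in cointegration.

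### 3.2 An autocorrelation result for the embedded posterior

Theorem 1 does not identify the limit. To describe the natural candidate, give $\mathcal U$ the uniform prior in our standardized coordinates, take $U$ orthonormal, and give $V$ a flat prior. Call the resulting posterior of $(B,\Sigma)$ the *embedded posterior*, $\Pi$. By (7) it is proper, and the density of $\mathcal U$ with respect to the uniform law is proportional to
$$|I_p+(I-P_{\mathcal U})DD^T|^{-(N-k)/2}.\tag{17}$$
We show in Section 4 that, for $p=q$, it is also the flat-prior posterior under the customary identifying constraint.

**Theorem 2.** *Under the standing assumptions, let $\gamma=a/(a+2)$.*

*(i) Suppose $p=q$. The limit in Theorem 1 is $\Pi$. The maximal correlation between $\mathcal U$ and $\mathcal V$ under $\Pi$ is at most $\gamma$, and $\gamma$ is its supremum over $D$. At stationarity, every square integrable $f(B,\Sigma)$ has lag $t$ autocorrelation at most $\gamma^{2t-1}$ in absolute value, for $t\ge1$, and*
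$$\mathrm{var}\Big\{\frac1T\sum_{t=1}^Tf(B^{(t)},\Sigma^{(t)})\Big\}\le\frac N{2T}\,\mathrm{var}_\Pi f.\tag{18}$$

*(ii) Suppose $p\ne q$. For every data set, the two orders of updating give different limiting distributions for $B$.*

*(iii) For any $p$ and $q$, run the sampler for (5) with $D$ replaced by the $p\times p$ matrix $(DD^T)^{1/2}$. At each sweep, record a draw of $(B,\Sigma)$ from the original conditional distribution given $U^{(t)}$, without feeding it back. The recorded value is within total variation distance $10k\gamma^{2t-1}$ of $\Pi$, and the autocorrelation bound in (i) and inequality (18) hold.*

*Proof.* Choose orthonormal bases $O_1$ and $O_2$ of $\mathcal U$ and $\mathcal V$ measurably, and write $B=O_1CO_2^T$. By the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2), Lebesgue measure on $p\times k$ matrices $O_1C$ is proportional to $|\det C|^{p-k}dC\,d\mathcal U$, where $d\mathcal U$ is uniform. The two half sweeps therefore draw from
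$$\ell(B)|\det C|^{p-k}\,dC\,d\mathcal U\quad\text{given }\mathcal V,\qquad\ell(B)|\det C|^{q-k}\,dC\,d\mathcal V\quad\text{given }\mathcal U.\tag{19}$$
By the same formula, the law of $B$ under $\Pi$ is proportional to $\ell(B)|\det C|^{q-k}dC\,d\mathcal U\,d\mathcal V$.

If $p=q$, both expressions in (19) are conditional distributions of $\Pi$. So $\Pi$ is stationary and must be the limit. If $p\ne q$, the conditional law of $C$ given $(\mathcal U,\mathcal V)$ carries a different power of $|\det C|$ according to which factor was updated last. Since $\ell>0$, this proves (ii).

Now let $p=q$. We use the operator description of a two-block sampler due to Liu, Wong and Kong (1994). On mean zero functions in $L^2(\Pi)$, let $E_{\mathcal U}$ and $E_{\mathcal V}$ be the conditional expectations given $\mathcal U$ and $\mathcal V$. The transition operator of $\mathcal V^{(t)}$ is $K=E_{\mathcal V}E_{\mathcal U}E_{\mathcal V}$, which is self-adjoint and nonnegative.

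For bounded $h(\mathcal V)$ with mean zero and variance one, the spectral theorem, Jensen's inequality and (15) give
$$\langle h,Kh\rangle^t\le\langle h,K^th\rangle=O(\gamma^{2t}).$$
Hence $\|K\|\le\gamma^2$, and the maximal correlation $\|E_{\mathcal U}E_{\mathcal V}\|$ is at most $\gamma$.

The lag $t$ autocovariance of a centered $f$ is $\langle f,(E_{\mathcal V}E_{\mathcal U})^tf\rangle$, which is at most $\gamma^{2t-1}\|f\|^2$ in absolute value. Then (18) follows from
$$1+\frac{2\gamma}{1-\gamma^2}=1+\frac{a(a+2)}{2(a+1)}\le\frac{a+3}2\le\frac N2.$$

For sharpness we may suppose $a\ge1$ and use the data leading to (16). The limiting random walk tends to the uniform law on the pencil, and (15) is uniform in $\tau$. So the stationary law of $\mathcal V$ converges weakly to that uniform law as $\tau\to\infty$. By (16), the correlation of $h(\mathcal V)$ and $h(\mathcal U)$, for the function $h$ used there, tends to $\mathrm{corr}\{\cos2\theta,\cos2(\theta+\xi)\}=\gamma$. This completes (i).

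Finally, (17) involves $D$ only through $DD^T$. The square problem in (iii) thus has the correct marginal posterior for $\mathcal U$, and both its exponents equal $a$. Inequality (15) with $m=2t-1$ gives the total variation bound. By (i), the transition operator of $\mathcal U^{(t)}$ has norm at most $\gamma^2$ on mean zero functions. The recorded values are conditionally independent given this chain, so their lag $t$ autocorrelations are at most $\gamma^{2t}$ in absolute value. ∎

Part (ii) is a warning. In a nonlinear model, all estimable functions may settle down rapidly while their distribution depends on an arbitrary choice in the algorithm.

### 3.3 Updating the error covariance separately

Many implementations cycle through the three full conditionals of $U$, $V$ and $\Sigma$. The next result covers this scheme, at the price of a factor $1+\|D\|^2$, where $\|D\|$ is the largest singular value of $D$. When $S_0=0$ this factor is $1/(1-\hat r^2)$, where $\hat r$ is the largest uncentered canonical correlation between $X$ and $Y$.

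**Theorem 3.** *Suppose $p=q$ and $a\ge2$. Update $U$, $V$ and $\Sigma$ from their full conditionals under (4), in any fixed order. Then $\Pi$ is stationary for $(B,\Sigma)$. At stationarity, the lag $t$ autocorrelation of every square integrable $f(B,\Sigma)$ is at most*
$$\left\{1+\frac1{8N(1+\|D\|^2)}\right\}^{-t/2}$$
*in absolute value.*

*Proof.* We begin with an inequality for normal–Wishart pairs. Let $W$ be a $d\times d$ Wishart matrix with $\nu>d+1$ degrees of freedom and any nonsingular scale. Given $W$, let $\Theta$ consist of $l$ independent normal vectors with fixed means and covariance $W^{-1}$. We claim that
$$\mathrm{var}\,f(\Theta)\le\frac{\nu+l-d-1}{\nu-d-1}\,E\,\mathrm{var}\{f(\Theta)\mid W\}.\tag{20}$$

It suffices to take $f$ bounded. Put $m(W)=E(f\mid W)$ and write the density of $W$ as $e^{-\varphi}$. The inequality of Brascamp and Lieb (1976) states that
$$\mathrm{var}\,m\le E\{\nabla m^T(\nabla^2\varphi)^{-1}\nabla m\}$$
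when $\nabla^2\varphi$ is positive definite on a convex domain. Here $\nabla^2\varphi$ is $(\nu-d-1)/2$ times the Hessian of $-\log|W|$. The Fisher information about $W$ in $\Theta$ is $l/2$ times the same Hessian. The Cramér–Rao inequality therefore bounds the right side by $\{l/(\nu-d-1)\}E\,\mathrm{var}(f\mid W)$. Adding $E\,\mathrm{var}(f\mid W)$ gives (20).

Condition on $\mathcal U$, taking $U$ orthonormal. By (4), $\Omega$ is Wishart with $N-k$ degrees of freedom. Given $\Omega$, the $k$ columns of $V$ are independent normal vectors with fixed means and covariance $\Omega^{-1}$. So (20) applies, with constant at most $N/(a-1)$.

Now condition on $\mathcal V$, rotating so that $V=(I_k\ \ 0)^T$. Partition $D=(D_1\ \ D_2)$ and $\Omega$ accordingly, and put $W=\Omega_{11}$ and $\Xi=\Omega_{21}W^{-1}$. Substitution in (4), with Jacobian $|W|^{q-k}$, shows that:

- $\Omega_{22}-\Xi W\Xi^T$ is independent of $(U,\Xi,W)$;
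- $W\sim W_k(N-p)$;
- given $W$, the rows of $\Xi$ and of $U-D_1-D_2\Xi$ are independent $N(0,W^{-1})$.

Given $W$, the largest squared canonical correlation of $U$ and $\Xi$ is thus $\|D_2\|^2/(1+\|D_2\|^2)$. For jointly normal vectors, the maximal correlation equals the largest canonical correlation (Janson, 1997, Chapter 10). Hence
$$E\,\mathrm{var}\{f(U)\mid W\}\le(1+\|D\|^2)\,E\,\mathrm{var}\{f(U)\mid\Omega\}.$$
Also, (20) applies to the rows of $(I+D_2D_2^T)^{-1/2}U$, again with constant at most $N/(a-1)$.

Put $\kappa=N(1+\|D\|^2)/(a-1)$. We have shown that, given either $\mathcal U$ or $\mathcal V$, the maximal correlation of $B$ and $\Sigma$ is at most $(1-1/\kappa)^{1/2}\le1-1/(2\kappa)$.

As in (19), the three updates act on $L^2(\Pi)$ as conditional expectations given $(\mathcal V,\Sigma)$, $(\mathcal U,\Sigma)$ and $B$. In particular they preserve $\Pi$. Call these projections $P_1,P_2,P_3$, in any order.

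Orthogonal projections $P,P'$ with $\|PP'\|\le c$ satisfy $\|P+P'\|\le1+c$, and so
$$\|f-Pf\|^2+\|f-P'f\|^2\ge(1-c)\|f\|^2.$$
Apply this conditionally on $\mathcal U$, conditionally on $\mathcal V$, and then to $E_{\mathcal U}$ and $E_{\mathcal V}$ using Theorem 2. For centered $f$ we obtain
$$2\sum_{i=1}^3\|f-P_if\|^2\ge\frac{\|f-E_{\mathcal U}f\|^2+\|f-E_{\mathcal V}f\|^2}{2\kappa}\ge\frac{\|f\|^2}{\kappa(a+2)}.$$
Since $(a-1)/(a+2)\ge1/4$, it follows that
$$\sum_{i=1}^3\|f-P_if\|^2\ge\eta\|f\|^2,\qquad\eta=\frac1{8N(1+\|D\|^2)}.$$

Let $f_0=f$ and $f_i=P_if_{i-1}$, and apply this inequality to $f_2$. We have $\|f_2-P_1f_2\|\le\|f_2-f_1\|$ and $P_2f_2=f_2$. Therefore
$$\eta\|f_3\|^2\le\eta\|f_2\|^2\le\|f_1-f_2\|^2+\|f_2-f_3\|^2\le\|f\|^2-\|f_3\|^2.$$
Thus a sweep has norm at most $(1+\eta)^{-1/2}$ on centered functions. ∎

### 3.4 Non-Gaussian errors

Suppose the error matrix has an elliptical density $|\Sigma|^{-n/2}\varphi\{\mathrm{tr}(\Sigma^{-1}\epsilon^T\epsilon)\}$, and use the Jeffreys prior. The substitution $\Sigma=(\epsilon^T\epsilon)^{1/2}\Sigma'(\epsilon^T\epsilon)^{1/2}$ shows that integrating out $\Sigma$ leaves a constant multiple of $|\epsilon^T\epsilon|^{-n/2}$. This is (5) again. The conclusions of Theorems 1 and 2 about $B$ therefore hold unchanged. This includes jointly multivariate $t$ errors, though not independent $t$ errors.

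## 4 An Example with an Identifying Constraint

Let $p=q$. The customary way to identify (2) is to require $U^T=(I_k\ \ \Phi^T)$ and to place flat priors on $\Phi$ and $V$. Suppose $X^TX$ is a multiple of the identity, so that we may impose the constraint in standardized coordinates.

The uniform law of $\mathcal U$ is proportional to $|U^TU|^{-p/2}d\Phi$. Making $U$ orthonormal replaces $V$ by $V(U^TU)^{1/2}$, with Jacobian $|U^TU|^{q/2}$. These factors cancel, so the constrained posterior of $(B,\Sigma)$ is exactly $\Pi$. The constrained and unconstrained samplers thus have the same target.

**Theorem 4.** *Fix $p=q>k$ and $\sigma>0$. Let $D$ be diagonal, with entry $\sigma$ in positions $2,\ldots,k+1$ and zero elsewhere. Run the Gibbs sampler on $\Phi$ and $V$, with $\Sigma$ updated either jointly with them or separately. There is an estimable function with values $\pm1$ whose stationary lag $t$ autocorrelation is at least $1-4t\varepsilon_N$ for every $t$, where*
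$$\varepsilon_N\le(1+\sigma^2)^{-N/2+o(N)}\qquad\text{as }N\to\infty.$$

*Proof.* Let $J=\{2,\ldots,k+1\}$, and let $U_J$ and $V_J$ consist of the rows of $U$ and $V$ indexed by $J$. Put $\chi=\mathrm{sign}\det V_J$. This is estimable, because $V^T$ consists of the first $k$ rows of $B$. Changing the sign of the first row of $B$ preserves $\Pi$ and reverses $\chi$. Hence $E\chi=0$.

Only an update of $V$ can alter $\chi$. The principal submatrix $B_{JJ}$ equals $U_JV_J^T$, so such an update alters $\chi$ only if it changes the sign of $\det B_{JJ}$. Let $\varepsilon_N=\Pi(\det B_{JJ}<0)$. At stationarity, $\chi$ changes within $t$ sweeps with probability at most $2t\varepsilon_N$. This gives the autocorrelation bound.

If $\det B_{JJ}<0$, then $B_{JJ}$ has a negative real eigenvalue. A corresponding unit eigenvector $x$, padded with zeros, satisfies $x^T(B-D)x<-\sigma$. Therefore
$$\omega(B):=|I+(B-D)^T(B-D)|\ge1+\sigma^2.$$

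Let $Z_N=\int\omega(B)^{-N/2}|\det C|^{p-k}dC\,d\mathcal U\,d\mathcal V$. By (7) this is finite for $N\ge N_0=p+k$. Then
$$\varepsilon_N\le(1+\sigma^2)^{-(N-N_0)/2}\,Z_{N_0}/Z_N.$$
The matrix $D$ has rank $k$, so it lies in the support of the integrating measure, and $\omega(D)=1$. Hence $Z_N^{1/N}\to1$, which completes the proof. ∎

In this example the least squares estimate has exactly rank $k$, and its first row happens to be zero. The identified sampler needs exponentially many sweeps in $N$ to lose its autocorrelation. For the same posterior, Theorems 2 and 3 show that the unidentified sampler needs $O(N)$ sweeps, although its factors never converge.

## References

[1] Bauwens, L. and Lubrano, M. (1996). Identification restrictions and posterior densities in cointegrated Gaussian VAR systems. *Advances in Econometrics*, **11B**, 3–28.

[2] Bednarski, S., DeWitt, J. and Quas, A. (2025). Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise. arXiv:2507.04058.

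[3] Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366–389.

[4] Dinh, T.-C., Kaufmann, L. and Wu, H. (2021). Products of random matrices: a dynamical point of view. *Pure Appl. Math. Q.*, **17**, 933–969.

[5] Douglas, J. (1931). Solution of the problem of Plateau. *Trans. Amer. Math. Soc.*, **33**, 263–321.

[6] Ge, R., Lee, H., Lu, J. and Risteski, A. (2020). Efficient sampling from the Bingham distribution. arXiv:2010.00137.

[7] Gelfand, A.E., Carlin, B.P. and Trevisani, M. (2000). On computation using Gibbs sampling for multilevel models. Working paper 2000.6, Dipartimento di Scienze Statistiche, Università di Padova.

[8] Gelfand, A.E. and Sahu, S.K. (1999). Identifiability, improper priors and Gibbs sampling for generalized linear models. *J. Amer. Statist. Assoc.*, **94**, 247–253.

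[9] Geweke, J. (1996). Bayesian reduced rank regression in econometrics. *J. Econometrics*, **75**, 121–146.

[10] Hobert, J.P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *J. Amer. Statist. Assoc.*, **91**, 1461–1473.

[11] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

[12] Koop, G., León-González, R. and Strachan, R.W. (2010). Efficient posterior simulation for cointegrated models with priors on the cointegration space. *Econometric Reviews*, **29**, 224–242.

[13] Leake, J., McSwiggen, C.S. and Vishnoi, N.K. (2021). Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. arXiv:2011.05417.

[14] Lessa, P. (2021). Entropy and dimension of disintegrations of stationary measures. *Trans. Amer. Math. Soc. Ser. B*, **8**, 105–129.

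[15] Liu, J.S., Wong, W.H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, **81**, 27–40.

[16] Liu, J.S. and Wu, Y.N. (1999). Parameter expansion for data augmentation. *J. Amer. Statist. Assoc.*, **94**, 1264–1274.

[17] Meng, X.-L. and van Dyk, D.A. (1999). Seeking efficient data augmentation schemes via conditional and marginal augmentation. *Biometrika*, **86**, 301–320.

[18] Moitra, A. and Risteski, A. (2020). Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576.

[19] Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, **80**, 931–954.

[20] Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry*. Berlin: Springer.

[21] Strachan, R.W. and Inder, B. (2004). Bayesian analysis of the error correction model. *J. Econometrics*, **123**, 307–325.

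[22] Villani, M. (2005). Bayesian reference analysis of cointegration. *Econometric Theory*, **21**, 326–357.
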